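# The Johnson–Lindenstrauss dimension of quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many variables are needed to reproduce a program with $m$ linear inequalities and $k$ quadratic forms over a Euclidean ball. The reduced program must have the same form and be valid for all right-hand sides, up to an additive error $\varepsilon$ relative to the row norms and the spectral norms. If the forms commute, a random projection adapted to them gives $O_k(\varepsilon^{-2-k/2}\log m)$ variables, and solutions can be retrieved. This covers every quadratic program with linear constraints over a ball, convex or not. We prove a matching worst-case lower bound for small $\varepsilon$ and $m\ge\varepsilon^{-k-6}$, so the exponent for quadratic programming is $5/2$. With two convex forms that do not commute, all but an $O(\varepsilon)$ fraction of the variables may be needed. For convex programs whose sparsity graphs range over a bounded-degree class closed under subgraphs and disjoint unions, $O(\log m)$ variables suffice for all fixed $k$ and $\varepsilon$ if and only if the class is hyperfinite.

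**Keywords** quadratic programming · random projection · dimension reduction · lower bounds · expanders · hyperfinite graphs

## 1 Introduction

This paper determines how many variables are needed to represent a Quadratic Program (QP) approximately, and constructs a Random Projection (RP) that attains this number. The formulation under study is

$$\mathsf{QP}(b)\equiv\max\{x^\top Qx+c^\top x \mid Ax\le b,\ \|x\|\le R\},\tag{1}$$

with $Q$ symmetric of order $n$, possibly indefinite, and $A$ of size $m\times n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We adopt three conventions.

1. The rows of $A$ have norm at most one.
2. The ball constraint is kept in the reduced problem. It can be added to a QP at no cost whenever $R$ bounds the norm of an optimal solution.
3. Errors are additive: $\varepsilon R$ on each linear constraint, and $\varepsilon(R^2\|Q\|+R\|c\|)$ on the objective.

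The Johnson–Lindenstrauss lemma [13] preserves the geometry of $m$ vectors in dimension $O(\varepsilon^{-2}\log m)$, which is optimal [14]. RPs have been applied to linear and conic programs [7, 20, 24], and to convex programs whose tangent cones have small Gaussian width [19].

D'Ambrosio, Liberti, Poirion and Vu [6, 23] asked whether a general QP is approximately invariant under RPs. They replace $(Q,c,A)$ by $(PQP^\top,Pc,AP^\top)$, where $P$ is a Gaussian $d\times n$ matrix, and state an error term $\varepsilon R^2\|Q\|_F$. They point out that controlling this term may require $d>n$ [6, Sect. 4.2]. They also ask why multiplying $PQP^\top$ by $d/n$ improves their experiments [6, Sect. 5.9]. Fuji, Poirion and Takeda [10] study the convexifying effect of the same projection. For dense problems over a box, coordinate sampling is now well understood [2, 3], but there the error is measured by the entries of $Q$ rather than by its spectral norm.

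We prove four main results. In all of them, one reduced program must serve for every right-hand side.

* Every instance of Eq. (1) projects to $O(\varepsilon^{-5/2}\log m)$ variables, with a diagonal quadratic term. The projection depends on $Q$, but not on the entries of $A,b,c$. For $k$ commuting forms, $O_k(\varepsilon^{-2-k/2}\log m)$ variables suffice (Thm. 1).
* For small $\varepsilon$ and $m\ge\varepsilon^{-k-6}$, these bounds are optimal among all reduced programs of the same form, however they are constructed (Thm. 2).
* One additional convex quadratic constraint can make reduction impossible, even if the linear constraints are only variable bounds (Thm. 3).
* For convex programs on a bounded-degree class of sparsity graphs closed under subgraphs and disjoint unions, logarithmic dimension is characterized by hyperfiniteness (Thm. 4). It is therefore available for banded, grid and bounded-degree planar patterns.

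Without quadratic forms, our question concerns the Kolmogorov widths of the Euclidean ball, whose order is known [11]. We are not aware of an earlier counterpart with quadratic forms. Borrowed techniques are credited where they are used.

Sect. 2 defines the projection and the retrieval procedure. Sect. 3 collects three lemmas, and Sect. 4 proves approximate optimality and discusses the scaling $d/n$. Sect. 5 contains the lower bounds, and Sect. 6 treats sparse programs. Throughout, $C$ denotes positive universal constants and $C_k$ constants depending only on $k$. Their values may change between occurrences.

## 2 The projected problem

It is convenient to treat the objective as a constraint and to allow $k\ge1$ quadratic forms. A *system* $S=(A;Q_1,\dots,Q_k)$, with each $Q_l$ symmetric, defines for each right-hand side $(b,\beta)$ the feasibility problem

$$\|x\|\le1,\qquad Ax\le b,\qquad q(x)\le\beta,\qquad\text{where } q(x)=(x^\top Q_lx)_{l\le k}.$$

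The system is *normalized* if the rows of $A$ and the matrices $Q_l$ have norm at most one. It is *convex* if $Q_l\succeq0$ for all $l$.

**Definition 1** A system $\bar S=(\bar A;\bar Q_1,\dots,\bar Q_k)$ with $m$ rows and $d$ variables is an *$\varepsilon$-model* of $S$ if, for every $(b,\beta)$, feasibility of either system at $(b,\beta)$ implies feasibility of the other at $(b+\varepsilon\mathbf 1,\beta+\varepsilon\mathbf 1)$.

Equivalently, for each $x$ in the unit ball there is a $u$ in the unit ball with $\bar Au\le Ax+\varepsilon\mathbf 1$ and $\bar q(u)\le q(x)+\varepsilon\mathbf 1$, and the same holds with the systems exchanged. A model need not be normalized or convex, and its forms need not commute. Some uniformity in $(b,\beta)$ is needed for the question to make sense, since a single optimal value can be stored without any variables.

### 2.1 The randomly projected system

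Let $S$ be normalized, with commuting forms. In a common orthonormal eigenbasis,

$$q(x)=\sum_j\mu_jx_j^2,\qquad \mu_j\in[-1,1]^k.$$

Fix $\eta,\delta\in(0,1)$ and set $t=\lceil C_k\eta^{-2}\ln(2m/\delta)\rceil$, with $C_k$ large enough for Lemmas 1 and 2 below. We assume $n>t$, since otherwise no reduction is needed.

The construction keeps a few extreme eigenvectors, spreads every other eigenvalue over nearby nodes, and applies an RP at each node.

*Outliers.* Let

$$W=\Big\{\sum_j\sigma_j\mu_j\ \Big|\ 0\le\sigma_j\le 1/t,\ \sum_j\sigma_j=1\Big\}.$$

By Dudley's theorem [8], there is a full-dimensional polytope $\Omega\supseteq W$, lying within distance $\eta$ of $W$, that is an intersection of at most $C_k\eta^{-(k-1)/2}$ half-spaces. Note that $\Omega\subseteq[-2,2]^k$.

Put $O=\{j\mid\mu_j\notin\Omega\}$. Each of the half-spaces excludes fewer than $t$ indices, because the average of any $t$ of the $\mu_j$ belongs to $W$. Hence $|O|\le C_kt\eta^{-(k-1)/2}$.

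*Nodes.* Let $\mathcal L$ be the set of affine functions $L$ with $0\le L\le1$ on $\Omega$. Define a metric on $\Omega$ by

$$\rho(\mu,\mu')=\sup_{L\in\mathcal L}\big|\sqrt{L(\mu)}-\sqrt{L(\mu')}\big|.$$

Let $h=\sqrt\eta$. Choose a maximal set $Z\subseteq\{\mu_j\mid j\notin O\}$ with pairwise distances greater than $h$. Assign each $j\notin O$ to a centre $z\in Z$ with $\rho(\mu_j,z)\le h$.

For each centre $z$, consider the vectors $\mu_j-z$ with $j$ assigned to $z$. Choose among them a basis of their span of maximum volume, and pad it with zero vectors to obtain $y_1,\dots,y_k$. By Cramer's rule,

$$\mu_j-z=\sum_{s\le k}\alpha_{js}y_s,\qquad|\alpha_{js}|\le1.$$

The centre $z$ receives $2k$ nodes $\nu$, at positions $\lambda_\nu=z\pm ky_s$. An index $j$ assigned to $z$ gives them the weights $p_{j\nu}=(1\pm\alpha_{js})/(2k)$. All other weights are zero. Thus, for $j\notin O$,

$$\sum_\nu p_{j\nu}=1,\qquad\sum_\nu p_{j\nu}\lambda_\nu=\mu_j.\tag{2}$$

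For $L\in\mathcal L$ and $j$ assigned to $z$, we have $|L(\mu_j)-L(z)|\le h(2\sqrt{L(z)}+h)$. For a node $\nu$ of $z$, the difference $|L(\lambda_\nu)-L(z)|$ is therefore at most $k$ times this bound. Using $\sqrt{L(z)}\le\sqrt{L(\mu_j)}+h$ for the first inequality below, and completing a square for the second, we get

$$|L(\lambda_\nu)-L(\mu_j)|\le(k+1)h\Big(2\sqrt{L(\mu_j)}+3h\Big),\qquad L(\lambda_\nu)\ge-k(k+1)\eta.\tag{3}$$

*Projection.* Let $V_\nu=\operatorname{diag}(\sqrt{p_{j\nu}})_{j\le n}$. Let $G$ be a $t\times n$ matrix with independent centred Gaussian entries of variance $1/t$. We define

$$Px=\big(x_O,(GV_\nu x)_\nu\big),\qquad\bar A=AP^\top,\qquad\bar q(u)=\sum_{j\in O}\mu_ju_j^2+\sum_\nu\lambda_\nu\|u_\nu\|^2.\tag{4}$$

The projected forms are diagonal, and $d=|O|+2kt|Z|$.

For $k=1$, the set $\Omega$ is an interval, and the supremum defining $\rho$ is attained by one of the two affine bijections $\Omega\to[0,1]$. The construction is then explicit once $Q$ has been diagonalized.

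### 2.2 Solution retrieval

Given $u$ in the unit ball of $\mathbb R^d$, we proceed in three steps. Here $u_O$ is extended by zeros to a vector of $\mathbb R^n$.

1. Find $\xi_\nu\in\mathbb R^n$ with $\|\xi_\nu\|\le\|u_\nu\|$ such that $x=u_O+\sum_\nu V_\nu\xi_\nu$ satisfies $\|Ax-\bar Au\|_\infty\le\eta$.
2. Among $\sigma\in[0,1/t]^n$ with $\sum_j\sigma_j=\|u\|^2-\|x\|^2$, minimize $\|\bar q(u)-q(x)-\sum_j\sigma_j\mu_j\|_\infty$.
3. Return $(x+y)/\sqrt{1+2\eta}$, where $y_j=\pm\sqrt{\sigma_j}$ with independent uniform signs.

The first step is a second-order cone program and the second is a linear program, even when the forms are indefinite.

## 3 Basic properties of the projection

Lemma 1 shows that projecting the blocks preserves the attainable linear values. Lemma 2 changes the quadratic values while barely affecting the linear ones. Lemma 3 counts the centres.

**Lemma 1** *Let $V_\nu$ be symmetric matrices with $\sum_\nu V_\nu^2\preceq I$. With probability at least $1-\delta$, for all $r_\nu\ge0$ with $\sum_\nu r_\nu^2\le1$, the sets*

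$$\Big\{\sum_\nu AV_\nu\xi_\nu\ \Big|\ \|\xi_\nu\|\le r_\nu\Big\}\quad\text{and}\quad\Big\{\sum_\nu AV_\nu G^\top u_\nu\ \Big|\ \|u_\nu\|\le r_\nu\Big\}$$

*are within Hausdorff distance $\eta$ in the norm $\|\cdot\|_\infty$. In the setting of Eq. (4), the rows of $\bar A$ have norm at most $1+\eta$ on the same event.*

*Proof* We use two facts from [15], in which $\|\cdot\|_{\psi_2}$ is the sub-gaussian norm. First, $X(a)=\|Ga\|-\|a\|$ satisfies

$$\|X(a)-X(a')\|_{\psi_2}\le C\|a-a'\|/\sqrt t.$$

Second, by Talagrand's theorem, a process $F$ on a set $\mathcal T$ with $\|F(a)-F(a')\|_{\psi_2}\le M\|a-a'\|$ has oscillation at most

$$CM\big(w(\mathcal T)+\operatorname{diam}(\mathcal T)\sqrt{\ln(2/\delta)}\big)$$

with probability at least $1-\delta$. Here $w$ is the Gaussian width.

Let $F(a)=(\sum_\nu X(V_\nu a)^2)^{1/2}$. The identity $\|Y^2\|_{\psi_1}=\|Y\|_{\psi_2}^2$ and the triangle inequality give

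$$\|F(a)-F(a')\|_{\psi_2}^2\le\sum_\nu\|X(V_\nu a)-X(V_\nu a')\|_{\psi_2}^2\le C\|a-a'\|^2/t.$$

The set $\mathcal T=\{A^\top v\mid\|v\|_1\le1\}$ has diameter at most $2$ and width at most $\sqrt{2\ln(2m)}$. Since $F(0)=0$, we have $F\le\eta$ on $\mathcal T$ with probability at least $1-\delta$.

For $a=A^\top v$, the support functions of the two convex sets at $v$ are $\sum_\nu r_\nu\|V_\nu a\|$ and $\sum_\nu r_\nu\|GV_\nu a\|$. When $\|v\|_1\le1$ they differ by at most $F(a)\le\eta$, which proves the first claim. The second follows from $\|Pa\|\le\|a\|+F(a)$. □

The next lemma uses random signs in an eigenbasis, as in [18]. It is an approximate substitute for the dimension condition of [12], under which one can move inside an eigenspace without affecting the constraints.

**Lemma 2** *Let $q(x)=\sum_j\mu_jx_j^2$. Suppose that $\|\mu_j\|_\infty\le\kappa$ and that the $m$ rows of $A$ have norm at most $\kappa$. Let $\sigma_j\in[0,1/t]$ satisfy $\|x\|^2+\sum_j\sigma_j\le1$. With probability at least $1/2$, the vector $x'$ returned by step 3 of Sect. 2.2 satisfies*

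$$\|x'\|\le1,\qquad\|Ax'-Ax\|_\infty\le2\kappa\eta,\qquad\Big\|q(x')-q(x)-\sum_j\sigma_j\mu_j\Big\|_\infty\le4\kappa\eta.$$

*Proof* By Hoeffding's inequality, $|a^\top y|>\eta\|a\|$ has probability at most $2e^{-\eta^2t/2}$. With probability at least $1/2$, this happens for none of the rows of $A$, nor for $x,Q_1x,\dots,Q_kx$.

We always have $\|y\|^2=\sum_j\sigma_j$ and $q(y)=\sum_j\sigma_j\mu_j$. Hence $\|x+y\|^2\le1+2\eta$, and the linear and quadratic errors at $x+y$ are at most $\kappa\eta$ and $2\kappa\eta$. Rescaling adds at most the same amounts. □

The following estimate and its polynomial method come from the work of Dai and Prymak on polynomial meshes [5]. We include a proof of the form that we need.

**Lemma 3** *If $0<h\le1$ and the points of $Z\subseteq\Omega$ have pairwise $\rho$-distances greater than $h$, then $|Z|\le C_kh^{-k}$.*

*Proof* Write $B(z,r)$ for the closed $\rho$-ball in $\Omega$. For $a,b\ge0$ we have

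$$\big|\sqrt{(3a+b)/4}-\sqrt a\big|\le\tfrac12\big|\sqrt b-\sqrt a\big|.$$

The homothety of ratio $1/4$ at $z$ therefore maps $B(z,2r)$ into $B(z,r)$, so $\operatorname{vol}B(z,2r)\le4^k\operatorname{vol}B(z,r)$. Comparing the volumes of disjoint balls of radius $r/2$ gives the following fact.

$(*)$ A ball of radius $2^ir$ contains at most $4^{k(i+3)}$ points with pairwise distances greater than $r$.

Next, suppose that $\rho(z,z')>r$. Choose $L\in\mathcal L$ with $|\sqrt{L(z)}-\sqrt{L(z')}|>r$, and write $L=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Put

$$N=\lceil4/r\rceil,\qquad F(\psi)=\Big(\frac{\sin N\psi}{N\sin\psi}\Big)^2,\qquad f=1-\big(1-F(\phi-\phi(z))\big)\big(1-F(\phi+\phi(z))\big).$$

The function $f$ is an even trigonometric polynomial in $2\phi$. It is thus a polynomial in $L$, of degree at most $2N-2\le8/r$. It takes values in $[0,1]$ on $\Omega$, and $f(z)=1$. On $B(z',r/2)$ we have

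$$|\sin(\phi\pm\phi(z))|\ge|\sin\phi-\sin\phi(z)|\ge r/2,$$

so $f\le8/(Nr)^2\le1/2$ there.

Fix $z\in Z$ and consider the nonempty shells $2^ih<\rho(z,\cdot)\le2^{i+1}h$, for $i\ge0$. By $(*)$, shell $i$ is covered by at most $4^{5k}$ balls of radius $2^{i-1}h$ centred in it. Multiplying the corresponding polynomials gives a polynomial $f_i$ of degree at most $C_k/(2^ih)$. It takes values in $[0,1]$ on $\Omega$, equals $1$ at $z$, and is at most $1/2$ on the shell.

The product

$$g_z=\prod_if_i^{\,2k(i+4)+i+2}$$

has degree at most $C_k/h$. Shell $i$ contains at most $4^{k(i+4)}$ points of $Z$, so $\sum_{z'\in Z\setminus\{z\}}g_z(z')\le1/2$, while $g_z(z)=1$. The matrix $(g_z(z'))$ is strictly diagonally dominant. Hence the $g_z$ are linearly independent in a space of dimension at most $C_kh^{-k}$. □

## 4 Approximate optimality

We now prove a two-sided statement, which is stronger than Definition 1 requires.

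**Theorem 1** *Let $S$ be a normalized system with $k$ commuting forms, and let $\varepsilon,\delta\in(0,1)$. For $\eta=\varepsilon/C_k$, the system in Eq. (4) has*

$$d\le C_k\,\varepsilon^{-2-k/2}\ln(2m/\delta)$$

*variables. With probability at least $1-\delta$, for every $x$ in the unit ball there is a $u$ in the unit ball, and for every such $u$ there is such an $x$, with*

$$\|Ax-\bar Au\|_\infty\le\varepsilon,\qquad\|q(x)-\bar q(u)\|_\infty\le\varepsilon.\tag{5}$$

*In particular, the projected system is an $\varepsilon$-model. On this event, the procedure of Sect. 2.2 finds $x$ from $u$ with probability at least $1/2$.*

*Proof* The bound on $d$ follows from Lemma 3. We work on the event of Lemma 1 and prove Eq. (5) with $C_k\eta$ in place of $\varepsilon$.

Let $x$ be given, and put $r_\nu=\|V_\nu x\|$. By Eq. (2),

$$x=x_O+\sum_\nu V_\nu(V_\nu x),\qquad q(x)=\sum_{j\in O}\mu_jx_j^2+\sum_\nu\lambda_\nu r_\nu^2.$$

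Lemma 1 gives $u$ with $u_O=x_O$, $\|u_\nu\|\le r_\nu$ and $\|\bar Au-Ax\|_\infty\le\eta$. Apply Lemma 2 to the projected system, with $\kappa=2k+1$ and with weight $(r_\nu^2-\|u_\nu\|^2)/t$ on each coordinate of block $\nu$. This yields the required point.

Conversely, let $u$ be given. By Lemma 1, step 1 of the retrieval is feasible. We may assume that $\xi_{\nu j}=0$ unless $j$ is assigned to the centre of $\nu$, since the other entries do not affect $x$.

Fix $j\notin O$ and $L\in\mathcal L$, and let $\nu$ range over the nodes of the centre of $j$. Set

$$\zeta_\nu=\xi_{\nu j}-\sqrt{p_{j\nu}}\,x_j,\qquad\Delta_\nu=L(\lambda_\nu)-L(\mu_j),\qquad a_j=\Big(\sum_\nu\xi_{\nu j}^2\Big)^{1/2}.$$

Since $x_j=\sum_\nu\sqrt{p_{j\nu}}\,\xi_{\nu j}$, we have $a_j^2=x_j^2+\|\zeta\|^2$. By Eq. (2), $\sum_\nu p_{j\nu}\Delta_\nu=0$. Therefore

$$
\begin{aligned}
\sum_\nu L(\lambda_\nu)\xi_{\nu j}^2-L(\mu_j)x_j^2
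&=L(\mu_j)\|\zeta\|^2+\sum_\nu\Delta_\nu\big(\zeta_\nu^2+2x_j\sqrt{p_{j\nu}}\,\zeta_\nu\big)\\
&\ge L(\mu_j)\|\zeta\|^2-3(k+1)h\Big(2\sqrt{L(\mu_j)}+3h\Big)\|\zeta\|\,a_j\\
&\ge-9(k+1)(k+2)\,\eta\,a_j^2.
\end{aligned}\tag{6}
$$

The first inequality uses Eq. (3), and the second completes a square. This is why nodes at distance $\sqrt\eta$ cause an error of order only $\eta$.

Let $s=\|u\|^2-\|x\|^2\in[0,1]$ and $g=\bar q(u)-q(x)$. Write $L(\mu)=\alpha+\theta^\top\mu$. By Eqs. (3) and (6),

$$\alpha s+\theta^\top g=\sum_\nu L(\lambda_\nu)\big(\|u_\nu\|^2-\|\xi_\nu\|^2\big)+\sum_{j\notin O}\Big(\sum_\nu L(\lambda_\nu)\xi_{\nu j}^2-L(\mu_j)x_j^2\Big)\ge-C_k\eta.$$

For $\|v\|_1\le1$, the function $L(\mu)=(\max_{\omega\in\Omega}v^\top\omega-v^\top\mu)/4$ belongs to $\mathcal L$. It gives

$$v^\top g\le s\max_{\omega\in\Omega}v^\top\omega+C_k\eta.$$

Thus $g$ is within $C_k\eta$ of $s\Omega$ in the maximum norm, and hence within $C_k\eta$ of $sW$. The linear program in step 2 therefore has value at most $C_k\eta$. Lemma 2 completes the proof. □

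We return to Eq. (1). Apply Thm. 1 with $k=1$ to $Q/\|Q\|$, adding $c/\|c\|$ as a row (zero data need no scaling). After undoing the scaling we obtain

$$\mathsf{RP}(b)\equiv\max\{u^\top\bar Qu+(Pc)^\top u\mid AP^\top u\le b,\ \|u\|\le R\}.$$

Let $v(\cdot)$ denote the optimal value, with $v=-\infty$ for an infeasible problem, and let $E=R^2\|Q\|+R\|c\|$.

**Corollary 1** *With $d\le C\varepsilon^{-5/2}\ln(2m/\delta)$, the following holds with probability at least $1-\delta$. For all $b$,*

$$v(\mathsf{RP}(b-\varepsilon R\mathbf 1))-\varepsilon E\le v(\mathsf{QP}(b))\le v(\mathsf{RP}(b+\varepsilon R\mathbf 1))+\varepsilon E.\tag{7}$$

*Suppose also that $Ax_0\le b-r\mathbf 1$ for some $\|x_0\|\le R$ and $r\ge2\varepsilon R$. Then successful retrieval from an optimum of $\mathsf{RP}(b-\varepsilon R\mathbf 1)$ gives a feasible point of $\mathsf{QP}(b)$ whose value is at least $v(\mathsf{QP}(b))-(2+8R/r)\varepsilon E$.*

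*Proof* Eq. (7) follows from Eq. (5). For the second claim, move an optimum of $\mathsf{QP}(b)$ a fraction $2\varepsilon R/r$ of the way to $x_0$. The resulting point is feasible for $b-2\varepsilon R\mathbf 1$. The objective is $(2R\|Q\|+\|c\|)$-Lipschitz on the ball, so it drops by at most $8\varepsilon RE/r$. Now apply Eq. (5) once in each direction. □

### 4.1 Different scalings

The same lemmas identify the problem solved by the rescaled projection of [6, Sect. 5.9], when $\log m\ll d\ll n$ and the ball is kept.

**Proposition 1** *Let $(A;Q)$ be normalized, let $\tau=\operatorname{tr}(Q)/n$, and let $\varepsilon,\delta\in(0,1)$. Let $P$ be $d\times n$ with independent centred Gaussian entries of variance $1/d$. Suppose that $d\ge C\varepsilon^{-2}\ln(2m/\delta)$ and $n\ge C\varepsilon^{-2}d$. With probability at least $1-\delta$, the two-sided correspondence in Eq. (5) holds between $(A;\tau I)$ and $(AP^\top;\frac dnPQP^\top)$.*

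*Proof* Let $\eta$ be a small constant multiple of $\varepsilon$. For a unit vector $u$, we have $\frac dnu^\top PQP^\top u=g^\top Qg/n$ with $g$ standard Gaussian. By Bernstein's inequality, this differs from $\tau$ by more than $\eta$ with probability at most $2e^{-\eta^2n/C}$. A $1/4$-net of the sphere with at most $9^d$ points gives

$$\Big\|\frac dnPQP^\top-\tau I\Big\|\le2\eta$$

with probability at least $1-\delta/2$. It remains to compare $(A;\tau I)$ with $(AP^\top;\tau I)$. Apply Lemma 1 with one block $V=I$, with $t=d$ and failure probability $\delta/2$. In either direction, restore the lost squared norm by Lemma 2 with equal weights. □

The rescaling thus replaces $Q$ by its mean eigenvalue. This is accurate for the random instances of [6, Sect. 5.2], which satisfy $\|Q+I\|\le n^{-1/2}$, but it erases a traceless $Q$. The proof also shows that $PQP^\top$ has a bias $(\operatorname{tr}(Q)/d)I$. The estimate in [6, Lemma 3] omits this bias, and we do not use it.

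### 4.2 Scope of the error bounds

Neither the dimension nor the error in Eq. (7) depends on $n$. Exact feasibility, however, costs a factor $R/r$. This factor is $\sqrt n$ for a cube inscribed in the ball, so the second part of Cor. 1 gives no reduction in that case. The construction also uses an eigendecomposition, and retrieval takes place in the original space. Our results concern the size of the formulation, and we make no claim about practical running times.

## 5 Lower bounds on the projected dimension

In this section the linear constraints are variable bounds, that is, $A=\binom{I}{-I}$, and $0\preceq Q_l\preceq I$. Consider any $\varepsilon$-model with $d$ variables, and put $\eta=3\varepsilon\le1/8$. Let $T$ be the $d\times n$ matrix whose columns are the first $n$ rows of $\bar A$, and let

$$H=(T^\top T)^{1/2}.$$

The matrix $H$ has rank at most $d$. We shall see that it almost commutes with sign functions of the forms. Passing to a square root in this way is a classical device in operator algebras [4].

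**Lemma 4** *There is a universal constant $C_0\ge1$ with the following properties.*

1. *For all $v$, $\big|\|Hv\|-\|v\|\big|\le\eta\|v\|_1$. In particular, $3n/4\le\|H\|_F^2\le2n$.*
2. *Suppose that the distinct eigenvalues of $Q_l$ are at least $2s$ apart, where $0<s\le1$. Suppose also that each coordinate vector is a sum of at most four eigenvectors of $Q_l$, each of $\ell_1$ norm at most one. Then every $U=f(Q_l)$ with $f$ taking values in $\{\pm1\}$ satisfies*
$$\|H-UHU\|_F^2\le C_0\eta n/s^2.$$
3. *If in addition $Q_l$ is diagonal, the sum of $H_{jj'}^2$ over the pairs with $(Q_l)_{jj}\ne(Q_l)_{j'j'}$ is at most $C_0\eta n/s^2$.*

*Proof* Let $\bar a_j^\pm$ be the rows of $\bar A$ corresponding to $\pm x_j$. Definition 1 gives $(\bar a_j^++\bar a_j^-)^\top u\ge-2\varepsilon$ on the unit ball, so $\|\bar a_j^++\bar a_j^-\|\le2\varepsilon$. By Definition 1 and homogeneity, every $x\in\mathbb R^n$ therefore has a partner $u$ with

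$$\|u\|\le\|x\|,\qquad\|T^\top u-x\|_\infty\le\eta\|x\|,\qquad\bar q(u)\le q(x)+\eta\|x\|^2\mathbf 1,\tag{8}$$

and every $u\in\mathbb R^d$ has a partner $x$ with

$$\|x\|\le\|u\|,\qquad\|T^\top u-x\|_\infty\le\eta\|u\|,\qquad q(x)\le\bar q(u)+\eta\|u\|^2\mathbf 1.\tag{9}$$

Since $\|Hv\|=\|Tv\|=\max_{\|u\|\le1}v^\top T^\top u$, part 1 follows. Eq. (9) also shows that $\bar Q_l\succeq-\eta I$.

We next show that $T$ sends eigenvectors of small $\ell_1$ norm to approximate eigenvectors. Let $Q_lv=\mu v$ with $\|v\|_1\le1$. Put

$$w=Tv,\qquad r=\|v\|,\qquad M=Q_l+(2-\mu)I,\qquad\bar M=\bar Q_l+(2-\mu)I.$$

Then $M\succ0$, $Mv=2v$ and $\bar M\succeq\frac23I$. Apply Eq. (9) to $u=\bar M^{-1}w$, whose norm is at most $2$. We get

$$w^\top\bar M^{-1}w=2w^\top u-u^\top\bar Mu\le2v^\top x-x^\top Mx+8\eta\le r^2/2+8\eta.$$

Now apply Eq. (8) to $x=v$. This gives a new $u$ with $\|u\|\le r$, $w^\top u\ge r^2-\eta$ and $u^\top\bar Mu\le2r^2+\eta$. Expanding squares and using $\|w\|\le r+\eta$, we obtain

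$$\|u-w\|^2\le5\eta,\qquad\|\bar M^{1/2}u-2\bar M^{-1/2}w\|^2\le37\eta.$$

Hence $\|(I-2\bar M^{-1})w\|\le10\sqrt\eta$.

On an eigenvector of $\bar Q_l$ with eigenvalue $\bar\mu$, the matrix $I-2\bar M^{-1}$ acts as $(\bar\mu-\mu)/(\bar\mu-\mu+2)$. This has modulus at least $s/3$ when $|\bar\mu-\mu|\ge s$. So the component of $w$ on the eigenvalues outside $(\mu-s,\mu+s)$ has norm at most $30\sqrt\eta/s$.

Extend $f$ from the spectrum of $Q_l$ to a sign function that is constant on each of these disjoint intervals. The matrix $\bar U=f(\bar Q_l)$ is orthogonal, and $\|\bar UTv-TUv\|\le60\sqrt\eta/s$. Decomposing the coordinate vectors gives

$$\|\bar UT-TU\|_F^2\le240^2\eta n/s^2.$$

The Araki–Yamagami inequality [1] states that

$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F^2\le2\|X-Y\|_F^2.$$

Taking $X=\bar UT$ and $Y=TU$ proves part 2. Part 3 follows by averaging part 2 over independent uniform signs $f(\mu)$. □

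The next lemma shows that if $H$ separates many groups of variables, then the dimension is a corresponding multiple of the Johnson–Lindenstrauss dimension.

**Lemma 5** *Let $\eta$ be below a suitable universal constant. Split the variables into $N$ groups of equal size $\ell\ge\eta^{-3}$, and let $H_{zz'}$ be the corresponding blocks of $H$. Let $\sim$ be a symmetric relation in which each group is related to at most $\Delta$ groups. If $\sum_{z\sim z'}\|H_{zz'}\|_F^2\ge n/2$, then*

$$d\ge\frac{N\ln\ell}{C\Delta\eta^2}.$$

*Proof* Let $X_z$ be the submatrix of $H$ with columns in group $z$ and rows in the groups related to $z$. By Lemma 4,

$$\|X_zv\|\le\|v\|+\eta\|v\|_1.\tag{10}$$

Put $t_0=\lfloor\ln\ell/(864\eta^2)\rfloor\ge1$. We claim that the squares of the $t_0$ largest singular values of $X_z$ sum to at most $\ell/4$.

Suppose not. Projecting the columns onto the leading left singular vectors gives $w_1,\dots,w_\ell\in\mathbb R^{t_0}$ with $\sum_i\|w_i\|^2>\ell/4$ and $\|w_i\|^2\le2$. At least $\ell/15$ of them have norm at least $1/3$.

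Fix such a $w_i$. Split a standard Gaussian vector $g\in\mathbb R^{t_0}$ into its coordinate $g_1$ along $w_i$ and its orthogonal part $g'$. We have $\operatorname{Prob}(g_1>y)\ge e^{-y^2}/7$ for $y\ge0$. By independence and Markov's inequality, the event

$$g_1>12\eta\sqrt{t_0},\qquad\|g'\|^2\le2t_0$$

has probability at least $\ell^{-1/6}/14$. It implies $g_1>6\eta\|g\|$, and hence $g^\top w_i>2\eta\|g\|$.

Some unit vector therefore has scalar product greater than $2\eta$ with at least $\ell^{5/6}/210\ge\eta^{-2}$ of the $w_i$. Let $v$ be the uniform probability vector on those indices. Then $\|X_zv\|>2\eta$ and $\|v\|\le\eta$, contradicting Eq. (10). This proves the claim.

By the claim, the remaining singular values are at most $\sqrt{\ell/(4t_0)}$. With $\|\cdot\|_*$ the nuclear norm, it follows that

$$\|X_z\|_F^2\le\ell/4+\sqrt{\ell/(4t_0)}\,\|X_z\|_*.\tag{11}$$

Put $\tau_z=\operatorname{tr}H_{zz}$. The factorization $H=H^{1/2}H^{1/2}$ gives $\|X_z\|_*^2\le\tau_z\sum_{z'\sim z}\tau_{z'}$. By the Cauchy–Schwarz inequality,

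$$\sum_z\|X_z\|_*\le\sqrt\Delta\,\operatorname{tr}H\le\sqrt{\Delta d}\,\|H\|_F\le\sqrt{2\Delta dn}.$$

Summing Eq. (11) over $z$ gives $n/4\le\sqrt{\ell\Delta dn/(2t_0)}$, that is, $d\ge Nt_0/(8\Delta)$. □

### 5.1 Commuting forms

**Theorem 2** *For each $k\ge1$ there is an $\varepsilon_k>0$ with the following property. For $0<\varepsilon\le\varepsilon_k$ and $m\ge\varepsilon^{-k-6}$, there is a normalized convex system with $m$ rows and $k$ diagonal forms, all of whose $\varepsilon$-models have*

$$d\ge C_k^{-1}\varepsilon^{-2-k/2}\ln m.$$

*Proof* Let $s=2\sqrt{C_0k\eta}$, which is at most $1/2$ for small $\varepsilon$. Index the groups by the grid $(2s\mathbb Z\cap[0,1])^k$. Their number satisfies $(2s)^{-k}\le N\le\varepsilon^{-k/2}$.

Give each group $\ell=\lfloor m/(2N)\rfloor$ variables, and repeat rows if necessary to reach exactly $m$. The assumption on $m$ gives $\ell\ge\max(\sqrt m,\eta^{-3})$. Let $Q_l$ be diagonal, with entry $z_l$ on group $z$.

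By part 3 of Lemma 4, the off-diagonal blocks of $H$ have total squared Frobenius norm at most $kC_0\eta n/s^2=n/4$. The diagonal blocks thus carry at least $n/2$. Lemma 5, applied to the identity relation, gives the bound. □

For $k=1$, take $Q=-Q_1$, $c=0$ and $R=1$. Any pair $(\bar Q,\bar A)$ for which Eq. (7) holds for all $b$ gives an $\varepsilon$-model $(\bar A;-\bar Q)$. The exponent $5/2$ in Cor. 1 is therefore optimal, even for convex QPs.

### 5.2 Two forms that do not commute

Let $p\ge5$ be prime, and index $n=p+1$ variables by the projective line $\mathbb F_p\cup\{\infty\}$. Let $S_1,S_2,S_3$ be the permutation matrices of the involutions

$$z\mapsto1/z,\qquad z\mapsto-z,\qquad z\mapsto1-z.$$

Define

$$Q_1=(3I-S_1-2S_2)/6,\qquad Q_2=(I-S_3)/2.\tag{12}$$

Both matrices are sparse graph Laplacians of norm at most one. The proof below uses a spectral gap in the same way as the construction of dimension expanders in [17].

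**Theorem 3** *Every $\varepsilon$-model of the convex system given by Eq. (12) and the $2n$ variable bounds has $d\ge(1-C\varepsilon)n-1$.*

*Proof* We may assume that $\varepsilon$ is small. The matrices $S_1$ and $S_2$ commute. On their joint eigenspaces, $Q_1$ takes the distinct values $0,\frac13,\frac23,1$, so both are sign functions of $Q_1$. The projections onto these eigenspaces are $(I\pm S_1)(I\pm S_2)/4$, whose columns have $\ell_1$ norm at most one. The same reasoning applies to $S_3$ and $Q_2$. Lemma 4 with $s=1/6$ gives

$$\|H-S_iHS_i\|_F^2\le C\eta n,\qquad i=1,2,3.$$

We use Selberg's theorem in the following form [16, Sect. 4.4]. In every orthogonal representation of $\mathrm{SL}_2(\mathbb F_p)$, the distance from a vector to the fixed subspace is at most $C$ times its largest displacement under $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

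These two elements act on the projective line as $S_3S_2$ and $S_1S_2$. The action is doubly transitive, so the matrices fixed under conjugation are spanned by $I$ and $\Pi=\mathbf 1\mathbf 1^\top/n$. Let $H_0=\alpha(I-\Pi)+\beta\Pi$ be the orthogonal projection of $H$ onto this span. Then

$$\|H-H_0\|_F^2\le C\eta n.$$

By part 1 of Lemma 4, $0\le\beta=\mathbf 1^\top H\mathbf 1/n\le1+\eta\sqrt n$ and $\|H\|_F^2\ge(1-\eta)^2n$. Since $n\ge6$, for small $\eta$ we get

$$\alpha^2(n-1)=\|H_0\|_F^2-\beta^2\ge(1-C\eta)n-2\ge n/2.$$

The subspace $\ker H\cap\mathbf 1^\perp$ has dimension at least $n-d-1$, and $H_0-H$ acts on it as multiplication by $\alpha$. Hence $(n-d-1)/2\le C\eta n$. □

## 6 Sparse programs

Commutativity is sufficient for dimension reduction, but it is not necessary. For sparse convex systems we can identify the exact obstruction.

A system is *supported* on a graph, whose vertices are the variables, if every nonzero off-diagonal entry of every $Q_l$ lies on an edge. A class $\mathcal G$ of finite graphs is *hyperfinite* if for every $\gamma>0$ there is a $K$ such that each graph in $\mathcal G$ can be split into components of at most $K$ vertices by deleting at most $\gamma n$ edges, where $n$ is its number of vertices. Examples are graphs of bounded bandwidth, subgraphs of grids of fixed dimension, and planar graphs of bounded degree.

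**Theorem 4** *Let $\mathcal G$ be a class of graphs of maximum degree at most $D\ge1$, closed under subgraphs and disjoint unions. The following are equivalent.*

*(a) For all $k$ and $\varepsilon>0$ there is a constant $C(\mathcal G,k,\varepsilon)$ such that every normalized convex system with $k$ forms and $m$ rows, supported on a graph of $\mathcal G$, has an $\varepsilon$-model with $d\le C(\mathcal G,k,\varepsilon)\ln(2m)$.*

*(b) The class $\mathcal G$ is hyperfinite.*

This parallels Sako's characterization of property A by finite-dimensional approximations of operator algebras [22], although we do not use that result. We prove the two implications separately.

### 6.1 Hyperfinite classes admit a projection

*Proof of (b) ⇒ (a)* Let $\varepsilon<1$, $\eta=\varepsilon/7$ and $\gamma=\eta^2/(3D)$.

We first need a random partition of the graph into parts of bounded size $K$ that cuts each edge with probability at most $3\gamma$. Such partitions are known to exist [9, 21], and we recall the argument. By the minimax theorem, it suffices to cut weight at most $3\gamma$ for any positive edge weights of total one. Let $\Lambda=2D/\gamma$ and $J=\lceil1/\gamma\rceil$.

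* Delete each edge adjacent to an edge at least $\Lambda$ times heavier. This costs at most $\gamma$.
* Give an edge of weight $w$ the level $\lfloor\log_\Lambda w\rfloor$, and delete the lightest residue class of levels modulo $J$. This also costs at most $\gamma$.
* Adjacent surviving edges have levels differing by at most one, so the weights within a component now differ by a factor at most $\Lambda^J$. Apply hyperfiniteness to each component with parameter $\gamma\Lambda^{-J}/2$. This costs at most $\gamma$ in total.

We next make the forms block diagonal. Let the partition $\pi$ have probability $p_\pi$, and define the isometry $Vx=(\sqrt{p_\pi}\,x)_\pi$. Let $Y_l=\bigoplus_\pi Q_l^\pi$, where $Q_l^\pi$ is obtained from $Q_l$ by zeroing the entries on the edges cut by $\pi$. Then $0\preceq Y_l\preceq I$, and

$$\|(Y_lV-VQ_l)x\|^2\le3\gamma D\sum_{i,j}(Q_l)_{ij}^2x_j^2\le\eta^2\|x\|^2.$$

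Round each $k$-tuple of diagonal blocks to a fixed finite $\eta$-net of the $k$-tuples of matrices of order at most $K$ lying between $0$ and $I$. Call the elements of this net *types*. After rounding, $\|Y_lV-VQ_l\|\le2\eta$.

The system $(AV^\top;Y_1,\dots,Y_k)$ is a $6\eta$-model. In one direction, map $x$ to $Vx$. In the other, map $\xi$ to $x=V^\top\xi$ and write $\xi=Vx+\zeta$. Since $V^\top\zeta=0$ and $\zeta^\top Y_l\zeta\ge0$, we get $\xi^\top Y_l\xi\ge x^\top Q_lx-6\eta$. Both maps preserve the linear values.

Finally, we project within each type. Arrange the blocks of $\xi$ of type $\tau$ as the columns of a matrix $\Xi_\tau$, which has at most $K$ rows. The quadratic and linear values take the form

$$\sum_\tau\operatorname{tr}(Y_{l\tau}\Xi_\tau\Xi_\tau^\top),\qquad\sum_\tau\operatorname{tr}(A_{i\tau}\Xi_\tau^\top).$$

For any $\eta'\in(0,1)$, the Johnson–Lindenstrauss lemma gives matrices $G_\tau$ with $O(\eta'^{-2}\ln(2mK))$ rows that preserve, within $\eta'$, all scalar products between rows of $A_{1\tau},\dots,A_{m\tau}$. The final model has matrix variables $U_\tau$, the same $Y_{l\tau}$, and linear coefficients $A_{i\tau}G_\tau^\top$.

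Fix matrices $\Sigma_\tau\succeq0$ of total trace at most one. The condition $\Xi_\tau\Xi_\tau^\top\preceq\Sigma_\tau$ means that $\Xi_\tau=\Sigma_\tau^{1/2}Z_\tau$ with $\|Z_\tau\|\le1$. The linear values attainable under these conditions thus form a compact convex set, with support function

$$v\mapsto\sum_\tau\operatorname{tr}\Big[\big(\Sigma_\tau^{1/2}A_{v\tau}A_{v\tau}^\top\Sigma_\tau^{1/2}\big)^{1/2}\Big],\qquad A_{v\tau}=\sum_iv_iA_{i\tau}.$$

For $\|v\|_1\le1$, the projection changes each entry of $A_{v\tau}A_{v\tau}^\top$ by at most $\eta'$. By uniform continuity, a choice of $\eta'$ depending only on $K,k,\eta$ makes the sets before and after projection $\eta$-close in the maximum norm.

Take $\Sigma_\tau=\Xi_\tau\Xi_\tau^\top$ in one direction and $\Sigma_\tau=U_\tau U_\tau^\top$ in the other. Since $Y_{l\tau}\succeq0$, the partner point has no larger norm and no larger quadratic values. We have obtained a $7\eta$-model of the required size. □

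### 6.2 Other classes do not

*Proof of (a) ⇒ (b)* Suppose that hyperfiniteness fails for some $\gamma>0$. Given $K$, take a graph that witnesses the failure. Repeatedly remove nonempty sets $X$ of at most $K$ vertices that have at most $\gamma|X|$ edges to the remaining graph. This process cannot exhaust the graph. It leaves a graph $\Gamma\in\mathcal G$, with vertex set $V$, in which every nonempty set $X$ of at most $K$ vertices has more than $\gamma|X|$ boundary edges.

*The system.* Colour the edges of $\Gamma$ properly with $2D$ colours. Colour $l$ defines an involution $\pi_l$ of $V$, which swaps the ends of each edge of that colour. The integer $\kappa$ and the accuracy $\eta=3\varepsilon$ will be chosen depending only on $D$ and $\gamma$.

Index the groups by the pairs $z=(y,\omega)$, with $y\in V$ and $\omega\in\{1,\dots,\kappa\}^V$. Call $\omega(y)$ the *label* of $z$, and put $\pi_lz=(\pi_ly,\omega)$. Give each of the $N$ groups $\ell\ge\max(2N,\eta^{-3})$ variables, and let $\Pi_l$ be the permutation matrix that $\pi_l$ induces on the variables.

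The linear constraints are the variable bounds, so $m=2N\ell\le\ell^2$. The forms are the matrices $(I-\Pi_l)/2$, together with the diagonal matrix whose entries are the labels divided by $\kappa$. Thus $k=2D+1$, and the system is supported on a disjoint union of copies of $\Gamma$.

Given an $\varepsilon$-model, define $H$ as in Sect. 5 and put

$$\varphi(z,z')=\frac N\ell\|H_{zz'}\|_F^2.$$

Expectations below are over uniform independent $z,z'$, and $\pi_l$ acts on both arguments at once. Let $\chi$ be the indicator that the labels of $z$ and $z'$ differ. Lemma 4 and the Cauchy–Schwarz inequality give

$$\mathbb E\varphi\ge\tfrac34,\qquad\mathbb E_{z'}\varphi(z,z')\le2,\qquad\mathbb E|\varphi-\varphi\circ\pi_l|\le C\sqrt\eta,\qquad\mathbb E[\varphi\chi]\le C\kappa^2\eta.\tag{13}$$

Let $B=e^{K/\kappa}/4$, and write $z\sim z'$ if $\varphi(z,z')>B$. This relation is symmetric, and each group is related to at most $2N/B$ groups. We claim that

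$$\mathbb E[\varphi\,\mathbf 1_{\varphi>B}]\ge1/2.\tag{14}$$

Given the claim, Lemma 5 yields $d\ge C^{-1}e^{K/\kappa}\ln m$. Since $K$ is arbitrary while $k$ and $\varepsilon$ are fixed, this contradicts (a).

*Smoothing.* Suppose that Eq. (14) fails. Then $\mathbb E\min(\varphi,B)\ge1/4$. The function $\psi=\min(\varphi,B)/\mathbb E\min(\varphi,B)$ has mean one, is at most $4B$, and satisfies the last two bounds of Eq. (13).

Let $\psi_s$ be the average of $\psi$ after each coordinate of $\omega$, in the first argument, has been resampled at rate one for time $s$. This averaging commutes with $\pi_l$ and contracts the $L_1$ norm. It changes the first label with probability at most $s$. Hence

$$\mathbb E|\psi_s-\psi_s\circ\pi_l|\le C\sqrt\eta,\qquad\mathbb E[\psi_s\chi]\le C\kappa^2\eta+s.\tag{15}$$

The inequality $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ gives, for $s>0$,

$$-\frac{d}{ds}\mathbb E[\psi_s\ln\psi_s]=\sum_{v\in V}\mathbb E\operatorname{Cov}_{\omega(v)}(\psi_s,\ln\psi_s)\ge4\sum_{v\in V}\mathbb E\operatorname{Var}_{\omega(v)}\sqrt{\psi_s}.$$

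Pairs $(y,z')$ for which $\psi$ vanishes for all $\omega$ contribute zero here. The entropy $\mathbb E[\psi_s\ln\psi_s]$ lies between $0$ and $\ln(4B)=K/\kappa$. So there is an $s\le1/\kappa$ for which $g=\sqrt{\psi_s}$ satisfies

$$\sum_{v\in V}\mathbb E\operatorname{Var}_{\omega(v)}g\le K/4.\tag{16}$$

*Extracting small sets.* Write the orthogonal (Hoeffding) decomposition of $g$ with respect to $\omega$ as $g=\sum_{X\subseteq V}g_X$. Here $g_X$ depends on $\omega$ only through the coordinates in $X$, and has mean zero in each of them. Define

$$\sigma(y,X)=|V|^{-1}\,\mathbb E_{\omega,z'}\,g_X((y,\omega),z')^2.$$

This is a probability distribution, because $\mathbb Eg^2=1$. It has three properties.

First, the left-hand side of Eq. (16) equals $\sum_{y,X}|X|\,\sigma(y,X)$. Therefore $\sigma(|X|>K)\le1/4$.

Second, the mass $\alpha=\sigma(y\notin X)$ equals $\mathbb E(\mathbb E_{\omega(y)}g)^2$. Split $g$ as $g(1-\chi)+g\chi$. Only one of the $\kappa$ values of $\omega(y)$ matches the label of $z'$, so Eq. (15) gives

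$$\alpha\le2/\kappa+2\,\mathbb E[g^2\chi]\le4/\kappa+C\kappa^2\eta.$$

Third, the decomposition commutes with $\pi_l$. The Cauchy–Schwarz inequality, the bound $(\sqrt a-\sqrt b)^2\le|a-b|$ and Eq. (15) give

$$\sum_{y,X}|\sigma(y,X)-\sigma(\pi_ly,X)|\le2\big(\mathbb E(g-g\circ\pi_l)^2\big)^{1/2}\le C\eta^{1/4}.$$

For $|X|\le K$, let $f_X(y)=\sigma(y,X)\mathbf 1_{y\in X}$. The positive superlevel sets of $f_X$ have at most $K$ vertices. Integrating the expansion property of $\Gamma$ over these sets gives

$$\gamma\sum_yf_X(y)\le\sum_l\sum_y|f_X(y)-f_X(\pi_ly)|.$$

Summing over $X$ and using the three properties, we obtain

$$\gamma\,(3/4-\alpha)\le2D\,(C\eta^{1/4}+2\alpha).$$

This is false if we first choose $\kappa$ large and then $\eta$ small, both depending only on $D$ and $\gamma$. Eq. (14) follows, and with it the theorem. □

## 7 Conclusion

A QP over a ball, convex or not, is approximately invariant under a random projection adapted to its quadratic term. With additive errors measured in the spectral norm, the worst-case number of variables is of order $\varepsilon^{-5/2}\log m$, for small $\varepsilon$ and $m\ge\varepsilon^{-7}$. Each further commuting form costs a factor $\varepsilon^{-1/2}$, whereas one further form that does not commute can prevent almost any reduction. For convex programs on the graph classes of Thm. 4, hyperfiniteness decides whether logarithmic dimension is possible. We have not extended that theorem to indefinite forms or determined the dependence of its constant on $\varepsilon$, and the projection remains to be tested computationally.
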